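\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\Db}{\Delta_{\mathrm{between}}}
\newcommand{\Dw}{\Delta_{\mathrm{within}}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}

\begin{document}

\title[A logarithmic threshold for split criteria]{A Sharp Logarithmic Signal-to-Noise Threshold for Split Criteria in Breakpoint Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 62M10; Secondary 62C07, 62C20}
\keywords{Breakpoint estimation, signal-to-noise ratio, quasi-maximum likelihood, weighted CUSUM, complete class}

\begin{abstract}
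We determine how much signal is needed to locate a dominant breakpoint by optimizing a function of the candidate split and of the second moments on its two sides. Gurdogan and Menz showed that, for quasi-maximum likelihood, the sharp condition on the pathwise signal-to-noise ratio $\rho$ at the break fraction $\theta$ is $\rho^2>1/(4\theta(1-\theta))$. We show that an explicit reweighting is consistent as soon as $\rho e^{\rho-1}>1/(4\theta(1-\theta))$. This threshold grows like $\log(1/\theta)$, and no criterion of this form, however irregular, improves the order or the leading constant. The lower bound comes from a complete class theorem: on a compact range of break fractions, every such criterion is matched by a weighted Frobenius CUSUM. If the break is known to lie in $[\delta,1-\delta]$, we find an exactly minimax weight and show that the smallest feasible $\delta$ is asymptotic to $e^{-1}\rho^{-\rho-2}$.
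\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A common way to date a structural break is to cut the sample at every possible place, score each cut by comparing the two pieces, and report the best cut. Least squares, CUSUM and quasi-maximum likelihood (QML) all work like this. When each regime obeys a law of large numbers, many scores are consistent. When the regimes themselves drift, the choice of score decides whether the break is found at all.

Mathematically, let $y_1,\dots,y_n\in\mathbb R^q$ have a break at the fraction $\theta\in(0,1)$, and let $\hS_{0:\nu}$ and $\hS_{\nu:1}$ be the empirical second moments before and after a candidate fraction $\nu$. A \emph{split criterion} estimates $\theta$ by maximizing
\[
\Phi_n\bigl(\nu,\hS_{0:\nu},\hS_{\nu:1}\bigr),
\]
where $\Phi_n$ is an arbitrary function. The ridge-regularized QML estimator is the case $\Phi_n=-J_n$, with
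\begin{equation}\label{eq:J}
J_n(\nu)=\nu\log\det(\hS_{0:\nu}+\varepsilon I_q)+(1-\nu)\log\det(\hS_{\nu:1}+\varepsilon I_q).
\end{equation}
Gurdogan and Menz~\cite{GM} analyzed it without a stochastic model, in terms of the smallest contrast $\Db$ between blocks from different regimes and the largest contrast $\Dw$ between blocks from the same regime. They proved that QML with a suitable ridge is consistent if the signal-to-noise ratio $\Db/\Dw$ exceeds
\[
c_0(\theta):=\frac1{2\sqrt{\theta(1-\theta)}},
\]
and that no ridge lowers this threshold \cite[Remark~17, Theorem~23, Proposition~24]{GM}. We ask what the threshold becomes if one optimizes over the whole function $\Phi_n$.

The choice of score has mostly been studied as the choice of a CUSUM weight in a stochastic model. Power weights are classical~\cite{BD,CH}. Ferger~\cite{Ferger} gives error bounds for weighted least squares, Baek~\cite{Baek} reweights the least-squares objective to remove its boundary modes, and Schwaar~\cite{Schwaar} selects the exponent from the data. Bai~\cite{Bai} and, for a weighted objective, Tayanagi and Kurozumi~\cite{TK} study one-break estimators applied to data with several breaks. After~\cite{GM}, the closest work to ours is that of Bleakley and Vert~\cite{BV} and Torgovitski~\cite{Tor}. For many panels of fixed length, they compute critical noise-to-change ratios for power weights and identify the weight that compensates for a given noise covariance. In the pathwise setting the fluctuation is adversarial, and we know of no earlier improvement of $c_0$ within split criteria, nor of a lower bound for this class.

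Our main result, Theorem~\ref{thm:main}, shows that the optimal threshold is logarithmic. Define $c_*(\theta)\ge1$ by
\begin{equation}\label{eq:cstar}
c_*(\theta)\,e^{c_*(\theta)-1}=\frac1{4\theta(1-\theta)} .
\end{equation}
The maximizer of $\|\hS_{0:\nu}-\hS_{\nu:1}\|/c_*(\nu)$ is consistent whenever the signal-to-noise ratio exceeds $c_*(\theta)$. Since $e^{c-1}>c$ for $c>1$, we have $c_*<c_0$ except at $\theta=\frac12$, where both equal one. Thus the QML threshold can be lowered at all off-center locations simultaneously. As $\theta\to0$ we have $c_*(\theta)\sim\log(1/\theta)$, and we prove that no split criterion attains $a\log(1/\theta)$ near zero for any $a<1$.

The lower bound assumes nothing about $\Phi_n$: no continuity, no invariance and no convergence as $n\to\infty$. It follows from Theorem~\ref{thm:complete}, which reduces arbitrary split criteria to weighted CUSUMs in every dimension. Its proof treats consistency as a list of preferences that the score has to represent, and such a list cannot contain a cycle. We borrow the construction of a potential from a cycle condition from convex analysis and revealed preference theory~\cite{Rock,Afriat,Varian}.

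The same reduction solves the problem in which $\theta\in[\delta,1-\delta]$ is known in advance (Corollary~\ref{cor:apriori}). If any split criterion is consistent on this range for all ratios above $\rho$, then so is the maximizer of
\[
\min\{\nu,1-\nu\}^{\frac1{1+\rho}}\max\{\nu,1-\nu\}^{\frac\rho{1+\rho}}\,\|\hS_{0:\nu}-\hS_{\nu:1}\| .
\]
As $\rho\to\infty$, the critical $\delta$ is asymptotic to $e^{-1}\rho^{-\rho-2}$, compared with $\frac14\rho^{-2}$ for QML. Table~\ref{tab} gives numerical values.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\hline
$\theta$ or $\delta$ & $10^{-1}$ & $10^{-2}$ & $10^{-3}$ & $10^{-4}$\\
\hline
QML threshold $c_0(\theta)$ & 1.67 & 5.03 & 15.82 & 50.01\\
Threshold $c_*(\theta)$ & 1.58 & 3.10 & 4.93 & 6.90\\
Known $\delta$, Corollary~\ref{cor:apriori}(ii) & 1.41 & 2.25 & 3.10 & 3.93\\
\hline
\end{tabular}
\caption{Signal-to-noise ratios that guarantee consistency, rounded up.}\label{tab}
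\end{table}

Our lower bounds concern split criteria only. They do not apply to procedures that inspect local windows, such as moving sums~\cite{CHK} or wild binary segmentation~\cite{Fry}. As in~\cite{GM}, the results are about pathwise consistency, and we make no claim about finite-sample efficiency.

Section~\ref{sec:framework} sets up the framework and states the logarithmic law and the complete class theorem. Section~\ref{sec:apriori} identifies the optimal weight on a known range. All proofs are collected in Section~\ref{sec:proofs}.

\section*{Conventions and notation}
\begin{itemize}
\item The dimension $q\ge1$ is fixed. We write $V$ for the Euclidean space of symmetric $q\times q$ matrices, and $\|\cdot\|$ always denotes the Frobenius norm.
\item The candidate grid is $\cD_n=\{k/n:1\le k\le n-1\}$.
\item The letter $I$ denotes a nondegenerate subinterval of $(0,1)$. A function $h$ is \emph{symmetric} if $h(1-\nu)=h(\nu)$.
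\item Given a function $c\ge1$, we write $\gamma:=1/(1+c)\in(0,\frac12]$.
\end{itemize}

\section{Abstract framework for split criteria}\label{sec:framework}

The data form a deterministic triangular array $(y^{(n)}_t)_{1\le t\le n}$ in $\mathbb R^q$, as permitted in~\cite{GM}. We suppress the superscript.

\begin{defn}[Signal and noise, {\cite[Definition~5]{GM}}]
For $0\le a<b\le1$, let $\hS_{a:b}$ be the average of $y_ty_t^\top$ over $\lfloor an\rfloor<t\le\lfloor bn\rfloor$. Given $\theta\in(0,1)$, set
\[
\Dw:=\sup\,\limsup_{n\to\infty}\|\hS_{a:b}-\hS_{a':b'}\|,\qquad
\Db:=\inf\,\liminf_{n\to\infty}\|\hS_{a:b}-\hS_{a':b'}\|.
\]
The supremum is over intervals $[a,b]$, $[a',b']$ that both lie in $[0,\theta]$ or both lie in $[\theta,1]$. The infimum is over $[a,b]\subset[0,\theta]$ and $[a',b']\subset[\theta,1]$.
\end{defn}

At most one $\theta$ satisfies $\Db>\Dw$ \cite[Lemma~9]{GM}. It is called the dominant breakpoint.

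\begin{assumption}[(B), bounded segment moments]
There is a constant $K<\infty$, depending on the array, such that $\|\hS_{0:\nu}\|\le K$ and $\|\hS_{\nu:1}\|\le K$ for all $n$ and all $\nu\in\cD_n$.
\end{assumption}

Every bounded array satisfies (B). Remark~\ref{rem:B} explains how to do without it.

\begin{defn}[Split criteria and attainable thresholds]
A \emph{split criterion} is a sequence of functions $\Phi_n:\cD_n\times V\times V\to[-\infty,\infty]$. Its estimator $\hat\theta_n$ is the smallest maximizer of $\Phi_n(\nu,\hS_{0:\nu},\hS_{\nu:1})$ over $\nu\in\cD_n$. The criterion \emph{attains} a function $c:I\to[1,\infty)$ on $I$ if, for every $\theta\in I$, we have $\hat\theta_n\to\theta$ for every array that satisfies (B) and
\begin{equation}\label{eq:snr}
\Db>c(\theta)\,\Dw .
\end{equation}
\end{defn}

Trimming is included, since $\Phi_n$ may take the value $-\infty$.

\begin{defn}[Weighted contrasts]
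Put $D_n(\nu):=\hS_{0:\nu}-\hS_{\nu:1}$. A \emph{weight} is a continuous function $g:I\to(0,\infty)$. Its \emph{weighted contrast} is the split criterion that maximizes $g(\nu)\|D_n(\nu)\|$ over $\cD_n\cap I$. We say that $g$ attains $c$ if its weighted contrast does.
\end{defn}

Since $\nu(1-\nu)D_n(\nu)$ is the CUSUM process of $y_ty_t^\top$, weighted contrasts are weighted CUSUMs. The large-ridge limit of QML corresponds to $g=1/c_0$.

\begin{theorem}[The logarithmic law]\label{thm:main}
Let $c_*$ be given by~\eqref{eq:cstar}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The weight $1/c_*$ attains $c_*$ on $(0,1)$.
\item If a split criterion attains a function $c$ on some interval $(0,\theta_0]$, then
\[
\limsup_{\theta\downarrow0}\frac{c(\theta)}{\log(1/\theta)}\ \ge\ 1\ =\ \lim_{\theta\downarrow0}\frac{c_*(\theta)}{\log(1/\theta)} .
\]
\end{enumerate}
\end{theorem}

The estimator in (i) uses the full grid and has no tuning parameter. The same threshold is available without giving up the log-determinant.

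\begin{corollary}[Reweighted QML]\label{cor:qml}
Let $J_n$ be the objective~\eqref{eq:J} with positive ridges $\varepsilon_n\to\infty$. Then the criterion
\[
\frac{\log\det(\hS_{0:1}+\varepsilon_nI_q)-J_n(\nu)}{\nu(1-\nu)\,c_*(\nu)^2}
\]
attains $c_*$ on $(0,1)$.
\end{corollary}

\begin{remark}[The role of (B)]\label{rem:B}
In place of (B), the paper~\cite{GM} assumes that the blocks with an endpoint at $\theta$ have asymptotic operator norm at most $M<\infty$, and it tunes the ridge using $M$. Theorem~\ref{thm:main}(i) holds under that weaker assumption if $\|D_n\|$ is replaced by $\min\{\|D_n\|,L\}$ for any $L\ge2\sqrt q\,M$; see Lemma~\ref{lem:consistency}.

Some such input is unavoidable. Suppose that $\theta c(\theta)\to0$ as $\theta\to0$, and that one estimator, of any kind, is consistent for all $\theta$ and all arrays with $M<\infty$ and~\eqref{eq:snr}. For $j\ge3$, let the scalar array $y_t^2$ take the values $3+c(1/j)$, $2$, $1$, with changes at the fractions $1/j$ and $1/2$. It satisfies~\eqref{eq:snr} at $1/j$, so $\hat\theta_n\to1/j$. Letting $j=j_n\to\infty$ slowly gives an array with $\hat\theta_n\to0$. But this array has $M=2$, $\Dw=0$ and $\Db=1$ at $\theta=\frac12$, a contradiction.
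\end{remark}

To describe all attainable thresholds, we need to know how large the contrast at a wrong split can be, relative to the contrast at the break.

\begin{defn}[Paths and the amplification factor]
A \emph{path} is a Lipschitz map $F:[0,1]\to V$ with $F(0)=0$. Its block averages and its contrast are
\[
F_{a:b}:=\frac{F(b)-F(a)}{b-a},\qquad
D_F(\nu):=F_{0:\nu}-F_{\nu:1}=\frac{F(\nu)-\nu F(1)}{\nu(1-\nu)} .
\]
Define $w_\theta(F)$ and $b_\theta(F)$ like $\Dw$ and $\Db$, with $F_{a:b}$ in place of $\hS_{a:b}$. For $\rho\ge1$, let $\cP(\theta,\rho)$ be the set of paths with $b_\theta(F)>\rho\,w_\theta(F)$. The \emph{amplification factor} is
\[
R_\rho(\theta,\nu):=\sup_{F\in\cP(\theta,\rho)}\frac{\|D_F(\nu)\|}{\|D_F(\theta)\|}.
\]
\end{defn}

\begin{theorem}[Weighted contrasts form a complete class]\label{thm:complete}
Let $I$ be compact and let $c:I\to[1,\infty)$ be any function. The following are equivalent.
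\begin{enumerate}[label=\textup{(\alph*)}]
\item Some split criterion attains $c$ on $I$.
\item Every cycle $\theta_0,\theta_1,\dots,\theta_N=\theta_0$ in $I$ satisfies $\prod_{i=0}^{N-1}R_{c(\theta_i)}(\theta_i,\theta_{i+1})\le1$.
\item There is a weight $g$ on $I$ such that
\begin{equation}\tag{W}\label{eq:W}
g(\nu)\,R_{c(\theta)}(\theta,\nu)\le g(\theta)\qquad\text{for all }\theta,\nu\in I.
\end{equation}
\end{enumerate}
Every weight that satisfies~\eqref{eq:W} attains $c$ on $I$.
\end{theorem}

\begin{remark}
The proof that (a) implies (b) uses only arrays with values in one fixed finite set, which is $\{0,1\}$ if $q=1$. Hence our lower bounds persist when a bound on the data is known.
\end{remark}

\subsection{Proof heuristic and the role of the weight}

Consider a break at a small fraction $\theta$. It has two kinds of competitors. A split slightly closer to the boundary can select the most extreme part of the short regime. To defeat it, the weight must decay toward the boundary, at a rate of about
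\[
\frac{d\log g}{d\log\theta}\ge\frac1{1+c(\theta)}.
\]
A split in the bulk hardly sees the short regime, but it does see the fluctuation of the long one. To defeat it, the weight must not decay too much: we need $g(\theta)\gtrsim1/c(\theta)$.

The QML weight decays at rate $\frac12$, which is much more than the first constraint requires, and it pays for this in the second. Making both constraints tight gives $g=1/c$ and $c+\log c\approx\log(1/\theta)$, which suggests~\eqref{eq:cstar}. For a substantially smaller $c$, many small steps toward the boundary followed by one jump back to the bulk form a cycle that violates Theorem~\ref{thm:complete}(b).

\section{Optimal weights on a known range}\label{sec:apriori}

For a large class of thresholds, the weight in Theorem~\ref{thm:complete} can be written down.

\begin{defn}[Regular thresholds]
Let $I=[\delta,1-\delta]$ or $I=(0,1)$. A function $c:I\to[1,\infty)$ is \emph{regular} if it is continuous and symmetric, and $(1+c)/c_0$ is nondecreasing on $I\cap(0,\frac12]$.
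\end{defn}

The last condition says that, toward the boundary, $1+c$ grows no faster than the QML threshold. Constants and $c_0$ are regular, and we will see that $c_*$ is too.

\begin{theorem}[The optimal weight]\label{thm:weight}
Let $c$ be regular on $I=[\delta,1-\delta]$. Let $g_c$ be the symmetric weight with
\[
g_c(\nu):=\exp\Bigl(-\int_\nu^{1/2}\frac{\gamma(s)-s}{s(1-s)}\,ds\Bigr)\qquad\text{for }\delta\le\nu\le\tfrac12,
\]
and put $H_c(\theta):=\max_{\theta\le\nu\le1/2}g_c(\nu)/g_c(\theta)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Some split criterion attains $c$ on $I$ if and only if $g_c$ does.
\item For this it is sufficient that $H_c\le c$ on $[\delta,\frac12]$, and necessary that $H_c\le c+1$ on $[\delta,\frac12]$.
\end{enumerate}
\end{theorem}

A constant threshold corresponds to the a priori condition (A5) of~\cite{GM}.

\begin{corollary}[Constant thresholds]\label{cor:apriori}
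Let $\rho\ge1$, $0<\delta<\frac12$ and $\kappa_\rho:=\rho^{-1}(\rho+1)^{-\rho-1}$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Some split criterion attains the constant $\rho$ on $[\delta,1-\delta]$ if and only if the weight $\min\{\nu,1-\nu\}^{1/(1+\rho)}\max\{\nu,1-\nu\}^{\rho/(1+\rho)}$ does.
\item This is the case if $\delta(1-\delta)^\rho\ge\kappa_\rho$.
\item This is not the case if $\rho\ge2$ and $\delta<(1-1/\rho)^2\kappa_\rho$.
\end{enumerate}
Consequently, the infimum of the feasible $\delta$ is asymptotic to $e^{-1}\rho^{-\rho-2}$ as $\rho\to\infty$, and the infimum of the feasible $\rho$ is asymptotic to $\log(1/\delta)/\log\log(1/\delta)$ as $\delta\to0$.
\end{corollary}

\section{Proofs}\label{sec:proofs}

Lemmas~\ref{lem:R} and~\ref{lem:range} describe the amplification factor. Lemmas~\ref{lem:consistency} and~\ref{lem:realize} pass from arrays to paths and back. Lemmas~\ref{lem:necessary} and~\ref{lem:sufficient} analyze condition~\eqref{eq:W}. The main results are deduced in Subsection~\ref{sec:mainproofs}.

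\subsection{Auxiliary results}

The set $\cP(\theta,\rho)$ is invariant under adding a linear path, multiplying by a nonzero scalar, and composing with an orthogonal map of $V$. It is also open: adding a path with Lipschitz constant $\eta$ changes $b_\theta$ and $w_\theta$ by at most $2\eta$.

For $\theta,\nu\in(0,1)$ and $\rho\ge1$ we use the notation
\[
(\alpha,\beta):=
\begin{cases}
\bigl(\frac\theta\nu,\frac{1-\nu}{1-\theta}\bigr),&\nu\ge\theta,\\[3pt]
\bigl(\frac{1-\theta}{1-\nu},\frac\nu\theta\bigr),&\nu\le\theta,
\end{cases}
\qquad\qquad
r:=\frac{\alpha\rho+1}{\rho+\beta}.
\]
If $\nu\ne\theta$, then $\alpha,\beta\in(0,1)$ and
\begin{equation}\label{eq:basic}
\sqrt{\frac\alpha\beta}=\frac{c_0(\nu)}{c_0(\theta)},\qquad r>\alpha,\qquad r>\frac1{1+\rho}.
\end{equation}
Time reversal shows that $R_\rho(1-\theta,1-\nu)=R_\rho(\theta,\nu)$.

\begin{lem}[Size of the amplification factor]\label{lem:R}
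Let $\nu\ne\theta$ and $R=R_\rho(\theta,\nu)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item We have $R\ge r$ and $R\ge\dfrac{1-\alpha(\rho+1)}{\rho+1-\beta}$.
\item If $\beta\le\alpha\rho^2$, then $R=r\le\sqrt{\alpha/\beta}$.
\item If $\beta>\alpha\rho^2$, then $R\le1/\rho$.
\end{enumerate}
\end{lem}

\begin{proof}
By time reversal we may assume $\nu>\theta$. For a path $F$, put $u:=F_{0:\theta}-F_{\theta:\nu}$ and $v:=F_{\theta:\nu}-F_{\nu:1}$. Then
\[
D_F(\theta)=u+\beta v,\qquad D_F(\nu)=\alpha u+v .
\]

For (i), let $F$ be linear on each of $[0,\theta]$, $[\theta,\nu]$ and $[\nu,1]$, with $v\ne0$ and $u=zv$ for a real $z$. Then $w_\theta(F)=\|v\|$ and $b_\theta(F)=\min_{0\le s\le1}|z+s|\,\|v\|$. So $F\in\cP(\theta,\rho)$ if $z>\rho$ or $z<-1-\rho$, and for these $z$ we get $R\ge|\alpha z+1|/|z+\beta|$. Let $z\downarrow\rho$ and $z\uparrow-1-\rho$.

For the upper bounds, take $F\in\cP(\theta,\rho)$ with $\|u+\beta v\|=1$. Both $u$ and $u+\beta v$ are differences of block averages from different regimes, while $v$ is a difference within one regime. Hence
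\[
\rho\|v\|\le\|u\|,\qquad\rho\|v\|\le1,\qquad1\le\|u\|+\beta\|v\|\le\frac{\rho+\beta}\rho\|u\|.
\]
Expanding the squares in $\beta\|\alpha u+v\|^2-\alpha\|u+\beta v\|^2$, the inner products cancel, and we obtain
\begin{equation}\label{eq:identity}
\beta\|\alpha u+v\|^2=\alpha+(1-\alpha\beta)Q,\qquad Q:=\beta\|v\|^2-\alpha\|u\|^2 .
\end{equation}
If $\beta\le\alpha\rho^2$, then
\[
Q\le\Bigl(\frac\beta{\rho^2}-\alpha\Bigr)\|u\|^2\le\frac{\beta-\alpha\rho^2}{(\rho+\beta)^2}\le0 .
\]
The first two inequalities are equalities for $u=\rho v$, and in that case $\|\alpha u+v\|=r$. Thus~\eqref{eq:identity} gives $\beta\|\alpha u+v\|^2\le\beta r^2\le\alpha$, which together with (i) proves (ii). If $\beta>\alpha\rho^2$, then $Q\le(\beta-\alpha\rho^2)\|v\|^2\le\beta/\rho^2-\alpha$. This bound is positive, so~\eqref{eq:identity} gives $\beta\|\alpha u+v\|^2\le\beta/\rho^2$, which proves (iii).
\end{proof}

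\begin{lem}[Possible ratios]\label{lem:range}
Let $\nu\ne\theta$ and $R=R_\rho(\theta,\nu)$. As $F$ ranges over $\cP(\theta,\rho)$, the ratio $\|D_F(\nu)\|/\|D_F(\theta)\|$ takes every value in $[\alpha,R)$, and it never equals $R$.
\end{lem}

\begin{proof}
Adding a small tent function that vanishes at $0$, $\theta$ and $1$ moves $D_F(\nu)$ in any chosen direction and leaves $D_F(\theta)$ fixed. Since $\cP(\theta,\rho)$ is open, the supremum $R$ is not attained.

Assume $\nu>\theta$, take $F\in\cP(\theta,\rho)$, and write $A=F_{0:\theta}$, $B=F_{\theta:1}$, $b=b_\theta(F)$ and $w=w_\theta(F)$. For $s\in[0,1]$, let $F^s$ be the path with derivative $A$ on $[0,\theta]$ and derivative $(1-s)B+sF'$ on $[\theta,1]$. Then $w_\theta(F^s)\le sw$. If $X$ is a block average of $F$ inside $[\theta,1]$, then, because $w\le b$,
\begin{align*}
\|A-(1-s)B-sX\|^2&=(1-s)\|A-B\|^2+s\|A-X\|^2-s(1-s)\|B-X\|^2\\
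&\ge(1-s+s^2)\,b^2 .
\end{align*}
Hence $b_\theta(F^s)\ge b\sqrt{1-s+s^2}>\rho sw$, and $F^s\in\cP(\theta,\rho)$. The ratio of $F^s$ is continuous in $s$. It equals $\alpha$ at $s=0$ and the ratio of $F$ at $s=1$, and the latter can be arbitrarily close to $R$.
\end{proof}

For an array, put $F_n(s):=\frac1n\sum_{t\le sn}y_ty_t^\top$. Then
\begin{equation}\label{eq:Dn}
D_n(\nu)=\frac{F_n(\nu)-\nu F_n(1)}{\nu(1-\nu)}\qquad\text{for }\nu\in\cD_n .
\end{equation}

\begin{lem}[Consistency of weighted contrasts]\label{lem:consistency}
Let the weight $g$ satisfy~\eqref{eq:W} on $I$. Assume that $I$ is compact, or that $I=(0,1)$ and $g$ tends to zero at both endpoints. Let an array satisfy \textup{(B)} and~\eqref{eq:snr} at some $\theta\in I$. If $\Psi_n-g\|D_n\|\to0$ uniformly on $\cD_n\cap I$, then every sequence of maximizers of $\Psi_n$ on $\cD_n\cap I$ converges to $\theta$.

If \textup{(B)} is replaced by $M<\infty$ as in Remark~\ref{rem:B}, the same conclusion holds for $\Psi_n=g\min\{\|D_n\|,L\}$ with $L\ge2\sqrt q\,M$.
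\end{lem}

\begin{proof}
We have $\Dw\le\Db\le2K$. A block inside one regime is asymptotically within $\Dw$ of $\hS_{0:\theta}$ or of $\hS_{\theta:1}$, and any other block is a convex combination of two such blocks. Hence $\limsup_n\|F_n(b)-F_n(a)\|\le3K(b-a)$ for all $a<b$.

Every subsequence therefore has a further subsequence along which $F_n$ converges at all rational points to a path $F$. For each $x\in\mathbb R^q$ the functions $x^\top F_nx$ are monotone, so the convergence is uniform. Along this subsequence $\hS_{a:b}\to F_{a:b}$ for all $a<b$. It follows that $w_\theta(F)\le\Dw$ and $b_\theta(F)\ge\Db$, so $F\in\cP(\theta,c(\theta))$. By Lemma~\ref{lem:range} and~\eqref{eq:W},
\[
g(\nu)\|D_F(\nu)\|<g(\theta)\|D_F(\theta)\|\qquad\text{for all }\nu\in I\setminus\{\theta\}.
\]
If $I=(0,1)$, the function $g\|D_F\|$ extends continuously by zero to the endpoints. In both cases it is a continuous function on a compact interval, with unique maximizer $\theta$.

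By~\eqref{eq:Dn}, $D_n-D_F\to0$ uniformly on the grid points of any compact subset of $(0,1)$. Near $0$ and $1$, both $D_n$ and $D_F$ are bounded and $g$ is small. So $\Psi_n-g\|D_F\|\to0$ uniformly on $\cD_n\cap I$, and the maximizers converge to $\theta$ along the subsequence. This proves the first claim.

Apart from bounding $D_n$ near the endpoints, we used (B) only to bound $\hS_{0:\theta}$ and $\hS_{\theta:1}$ asymptotically. In the second claim, $\sqrt q\,M$ provides the latter bound and the cap $L$ provides the former. The uniform limit is then $g\min\{\|D_F\|,L\}$. It is at most $g\|D_F\|$, with equality at $\theta$, so its unique maximizer is again $\theta$.
\end{proof}

Let $z_1,\dots,z_d$, with $d=q(q+1)/2$, be the vectors $e_i$ and $e_i+e_j$, $i<j$, formed from the standard basis of $\mathbb R^q$. The matrices $P_j:=z_jz_j^\top$ form a basis of $V$. Define an alphabet, a lattice and an open simplex by
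\[
\mathcal Y:=\{0,z_1,\dots,z_d\},\qquad
\mathcal L:=\sum_j\mathbb ZP_j,\qquad
\mathcal S:=\Bigl\{\sum_jp_jP_j:\ p_j>0,\ \sum_jp_j<1\Bigr\}.
\]

\begin{lem}[Realization with two prescribed sums]\label{lem:realize}
Let $F$ be a path whose block averages lie in $\mathcal S$. Let $k_n/n\to\nu\in(0,1)$, and let $S_n,T_n\in\mathcal L$ satisfy $S_n/n\to F(\nu)$ and $T_n/n\to F(1)$. Then there is a $\mathcal Y$-valued array such that $F_n\to F$ uniformly and, for all large $n$,
\[
nF_n(k_n/n)=S_n,\qquad nF_n(1)=T_n .
\]
This array satisfies \textup{(B)}, and at every $\theta$ it has $\Dw=w_\theta(F)$ and $\Db=b_\theta(F)$.
\end{lem}

\begin{proof}
Cut $\{1,\dots,n\}$ into $O(\sqrt n)$ blocks of length $O(\sqrt n)$. If a block has length $\ell$ and the corresponding block average of $F$ is $\sum_jp_jP_j$, fill it with $\lfloor p_j\ell\rfloor$ copies of each $z_j$ and complete it with zeros. Then $\sup_s\|F_n(s)-F(s)\|=O(n^{-1/2})$.

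The numbers of letters $z_j$ among the first $k_n$ and the last $n-k_n$ entries differ by $o(n)$ from the coordinates of $S_n$ and $T_n-S_n$ in the basis $(P_j)$. For large $n$ these coordinates are feasible letter counts, because $S_n/k_n\to F_{0:\nu}$ and $(T_n-S_n)/(n-k_n)\to F_{\nu:1}$, and both limits lie in the open set $\mathcal S$. Changing $o(n)$ entries therefore produces both sums exactly, and it preserves the uniform convergence. The last assertion follows since the array is bounded and $\hS_{a:b}\to F_{a:b}$ for all $a<b$.
\end{proof}

\begin{lem}[Consequences of (W)]\label{lem:necessary}
Let $I$ be compact, and let a function $g:I\to(0,\infty)$ satisfy~\eqref{eq:W}. Then $\log g$ is Lipschitz, and
\begin{align}
g(\nu)&\le(1+c(\theta))\,g(\theta)&&\text{for all }\theta,\nu\in I,\label{eq:global}\\
(\log g)'(\theta)&\ge\frac{\gamma(\theta)-\theta}{\theta(1-\theta)}&&\text{for almost every }\theta\in I.\label{eq:local}
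\end{align}
\end{lem}

\begin{proof}
By Lemma~\ref{lem:R}(i), $g(\theta)\ge r\,g(\nu)$, where $\rho=c(\theta)$. Now~\eqref{eq:basic} gives~\eqref{eq:global}. It also gives $\log g(\nu)-\log g(\theta)\le-\log\alpha\le C|\nu-\theta|$ with $C$ depending only on $I$, so $\log g$ is Lipschitz. For fixed $\theta$ and $\nu=\theta-h$ with $h\downarrow0$, we have $\alpha=1-h/(1-\theta)+O(h^2)$ and $\beta=1-h/\theta$. Therefore
\[
\log g(\theta)-\log g(\theta-h)\ge\log r=h\Bigl(\frac{\gamma(\theta)}\theta-\frac{1-\gamma(\theta)}{1-\theta}\Bigr)+O(h^2).
\]
This is~\eqref{eq:local} at every interior point of differentiability.
\end{proof}

Call a pair $(\theta,\nu)$ \emph{outward} if $|\nu-\frac12|\ge|\theta-\frac12|$, and \emph{inward} otherwise.

\begin{lem}[Verification of (W)]\label{lem:sufficient}
Let $c$ be regular on $I$. Let $g$ be a symmetric weight that is continuously differentiable on $I\cap(0,\frac12]$ and satisfies there
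\begin{equation}\label{eq:sigma}
\gamma(\nu)\le\sigma(\nu)\le\tfrac12,\qquad\text{where }\ \sigma(\nu):=\nu+\nu(1-\nu)(\log g)'(\nu).
\end{equation}
Then the inequality in~\eqref{eq:W} holds for every outward pair, and for every inward pair with $g(\nu)\le c(\theta)g(\theta)$.
\end{lem}

\begin{proof}
Fix $\theta$ and put $\rho=c(\theta)$. The case $\nu=\theta$ is trivial.

\emph{Outward pairs.} By symmetry assume $\nu\le\theta':=\min\{\theta,1-\theta\}$. Then $c_0(\nu)\ge c_0(\theta)$, so $\beta\le\alpha$, and Lemma~\ref{lem:R}(ii) gives
\[
R_\rho(\theta,\nu)=r=\frac{\theta(1-\mu)}{(1-\nu)\mu},\qquad\mu:=(1-\gamma(\theta))\,\theta+\gamma(\theta)\,\nu .
\]
Differentiating in $\nu$,
\begin{equation}\label{eq:derivative}
\partial_\nu\log(g(\nu)r)=\frac{\sigma(\nu)}{\nu(1-\nu)}-\frac{\gamma(\theta)}{\mu(1-\mu)}
=4\sigma(\nu)c_0(\nu)^2-4\gamma(\theta)c_0(\mu)^2 .
\end{equation}
Since $\log c_0$ is convex, $\gamma(\theta)\le\frac12$ and $c_0(\nu)\ge c_0(\theta)$, we have $c_0(\mu)^2\le c_0(\theta)c_0(\nu)$. Regularity gives $\gamma(\theta)c_0(\theta)\le\gamma(\nu)c_0(\nu)$. Hence $\gamma(\theta)c_0(\mu)^2\le\gamma(\nu)c_0(\nu)^2$, and~\eqref{eq:derivative} is nonnegative by~\eqref{eq:sigma}. So $g(\nu)r$ is at most its value at $\nu=\theta'$. At that point $g(\nu)=g(\theta)$ and $\alpha=\beta\le1$, so that $r=(\alpha\rho+1)/(\rho+\alpha)\le1$.

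\emph{Inward pairs.} If $\beta>\alpha\rho^2$, then Lemma~\ref{lem:R}(iii) gives $g(\nu)R_\rho(\theta,\nu)\le g(\nu)/\rho\le g(\theta)$. Otherwise $R_\rho(\theta,\nu)\le c_0(\nu)/c_0(\theta)$ by Lemma~\ref{lem:R}(ii). On $I\cap(0,\frac12]$ we have
\[
(\log(gc_0))'(s)=\frac{\sigma(s)-\frac12}{s(1-s)}\le0 .
\]
By symmetry, $g(\nu)c_0(\nu)\le g(\theta)c_0(\theta)$, and the inequality follows.
\end{proof}

\subsection{Proof of the main results}\label{sec:mainproofs}

\subsubsection{Proof of Theorem~\ref{thm:complete}}

Lemma~\ref{lem:consistency} proves the last assertion, and hence that (c) implies (a).

\smallskip
\noindent\emph{Argument for \textup{(b)}$\Rightarrow$\textup{(c)}.}
Fix $\xi\in I$. Let $g(\theta)$ be the supremum of $\prod_iR_{c(\theta_i)}(\theta_i,\theta_{i+1})$ over all finite chains in $I$ from $\theta$ to $\xi$. This is positive. Closing a chain by the step from $\xi$ to $\theta$ and using (b) gives $g(\theta)\le1/R_{c(\xi)}(\xi,\theta)<\infty$. Prefixing the step from $\theta$ to $\nu$ to a chain starting at $\nu$ gives~\eqref{eq:W}. Lemma~\ref{lem:necessary} shows that $g$ is continuous.

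\smallskip
\noindent\emph{Argument for \textup{(a)}$\Rightarrow$\textup{(b)}.}
Let $(\Phi_n)$ attain $c$, and suppose that some cycle has $\prod_iR_i>1$, where $R_i:=R_{c(\theta_i)}(\theta_i,\theta_{i+1})$. Indices are taken modulo $N$. Since $R_\rho(\theta,\theta)=1$, we may assume $\theta_i\ne\theta_{i+1}$ for all $i$. Consistency locates a maximizer only up to $o(1)$, and $\Phi_n$ may be wild on that scale. We therefore replace the points of the cycle by neighborhoods.

\smallskip
\emph{Step 1: a closed cycle of paths.}
Let $\alpha_i<1$ be the value of $\alpha$ for the pair $(\theta_i,\theta_{i+1})$. Since $\alpha_i<R_i$ and $\prod_i\alpha_i<1<\prod_iR_i$, there are $\lambda_i\in[\alpha_i,R_i)$ with $\prod_i\lambda_i=1$. Hence there are numbers $a_i>0$ with $a_{i+1}=\lambda_ia_i$ for all $i$ modulo $N$. Lemma~\ref{lem:range} and the invariances of $\cP$ provide paths $G^i\in\cP(\theta_i,c(\theta_i))$ with
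\[
G^i(1)=0,\qquad\|D_{G^i}(\theta_i)\|=a_i,\qquad\|D_{G^i}(\theta_{i+1})\|=a_{i+1}.
\]
Fix $\Sigma\in\mathcal S$. Multiplying all $a_i$ and $G^i$ by one small constant, we may assume that $\mathcal S$ contains the closed ball around $\Sigma$ of radius $2\max_i\operatorname{Lip}(G^i)$.

\smallskip
\emph{Step 2: neighborhoods.}
For $\eta>0$ define the compact sets
\[
U_i:=\bigl\{(\nu,D)\in\mathbb R\times V:\ |\nu-\theta_i|\le\eta,\ \bigl|\|D\|-a_i\bigr|\le\eta\bigr\},\qquad U:=\bigcup_iU_i .
\]
We claim that if $\eta$ is small, then for every $i$ and every $(\nu,D)\in U_{i+1}$ we have $\nu\in(0,1)\setminus\{\theta_i\}$, and there is a path $F\in\cP(\theta_i,c(\theta_i))$ with block averages in $\mathcal S$ such that
\begin{equation}\label{eq:claim}
F(1)=\Sigma,\qquad D_F(\nu)=D,\qquad\|D_F(\theta_i)\|=a_i .
\end{equation}
Choose $h>0$ such that, for each $i$, the distance from $\theta_{i+1}$ to $\{0,\theta_i,1\}$ is at least $2h$, and let $\eta<h$. There is an orthogonal map $\mathcal O$ of $V$ such that $E:=D-\mathcal OD_{G^i}(\nu)$ satisfies
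\[
\|E\|=\bigl|\|D\|-\|D_{G^i}(\nu)\|\bigr|\le C\eta,
\]
where $C$ depends only on $h$ and on the paths $G^0,\dots,G^{N-1}$. Put
\[
F(s):=s\Sigma+\mathcal OG^i(s)+\nu(1-\nu)\bigl(1-|s-\nu|/h\bigr)_+E .
\]
The last term vanishes at $0$, $\theta_i$ and $1$, so~\eqref{eq:claim} holds. Its Lipschitz constant is at most $C\eta/h$. For small $\eta$, uniformly in $i$ and $(\nu,D)$, the path $F$ therefore belongs to $\cP(\theta_i,c(\theta_i))$ and has block averages in $\mathcal S$. We fix such an $\eta$. Note that $(\theta_i,D_F(\theta_i))$ is an interior point of $U$.

\smallskip
\emph{Step 3: a highest-ranked state.}
Fix $T_n\in\mathcal L$ with $T_n/n\to\Sigma$, and consider the samples in $\mathcal Y^n$ with $\sum_{t\le n}y_ty_t^\top=T_n$. Such a sample \emph{visits} the pairs $(k,S)$ with $1\le k<n$ and $S=\sum_{t\le k}y_ty_t^\top$. Call a pair a \emph{state} if some such sample visits it. For each $n$ there are finitely many states. The \emph{position} and the \emph{score} of a state are
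\[
\Bigl(\frac kn,\ \frac Sk-\frac{T_n-S}{n-k}\Bigr)
\qquad\text{and}\qquad
\Phi_n\Bigl(\frac kn,\frac Sk,\frac{T_n-S}{n-k}\Bigr).
\]
Rank the states by score, breaking ties first in favor of the smaller $k$ and then arbitrarily. For each of our samples, the highest-ranked state that it visits has position $(\hat\theta_n,D_n(\hat\theta_n))$.

Apply Lemma~\ref{lem:realize}, with these totals $T_n$, to any one path from Step~2. The state visited at $k=\lfloor\theta_in\rfloor$ has its position in $U$ for all large $n$. So for large $n$ we may define $x_n=(k_n,S_n)$ as the highest-ranked among \emph{all} states with position in $U$.

\smallskip
\emph{Step 4: contradiction.}
Along a subsequence $\mathcal N$, the position of $x_n$ converges to a point $(\nu,D)\in U_{i+1}$ for some $i$. Let $F$ be the corresponding path from Step~2. By~\eqref{eq:Dn} and~\eqref{eq:claim},
\[
S_n/n\longrightarrow\nu\Sigma+\nu(1-\nu)D=F(\nu)\qquad\text{along }\mathcal N .
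\]
Outside $\mathcal N$, replace $k_n$ and $S_n$ by any integers and lattice points with the same normalized limits. Lemma~\ref{lem:realize} gives an array that has total $T_n$ for large $n$, visits $x_n$ for large $n\in\mathcal N$, and satisfies (B) and~\eqref{eq:snr} at $\theta_i$.

By (a), $\hat\theta_n\to\theta_i$ for this array. Since $F_n\to F$ uniformly, the highest-ranked state $x_n'$ that it visits has position converging to $(\theta_i,D_F(\theta_i))$. For large $n\in\mathcal N$ this position lies in $U$, so $x_n$ ranks at least as high as $x_n'$. But the array visits $x_n$, so $x_n'$ ranks at least as high as $x_n$. Hence $x_n=x_n'$, and in the limit $\nu=\theta_i$. This contradicts Step~2. \qed

\subsubsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:qml}}

\emph{Argument for \textup{(i)}.}
Let $c=c_*$ and $g=1/c_*$. Taking logarithms in~\eqref{eq:cstar} and differentiating gives
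\[
(\log g)'=-\frac{c'}c=\gamma\,\frac{1-2\nu}{\nu(1-\nu)} .
\]
For $\nu\le\frac12$ it follows that
\[
\Bigl(\log\frac{1+c}{c_0}\Bigr)'=\Bigl(\frac12-\frac c{(1+c)^2}\Bigr)\frac{1-2\nu}{\nu(1-\nu)}\ge0,
\]
so $c$ is regular. Moreover $\sigma(\nu)=(1-2\nu)\gamma(\nu)+\nu$ is a convex combination of $\gamma(\nu)$ and $\frac12$, so~\eqref{eq:sigma} holds. Finally, $g(\nu)\le1=c(\theta)g(\theta)$ for all $\theta$ and $\nu$. Lemma~\ref{lem:sufficient} now gives~\eqref{eq:W} on $(0,1)$. Since $g$ tends to zero at both endpoints, Lemma~\ref{lem:consistency} proves (i).

\smallskip
\noindent\emph{Argument for \textup{(ii)}.}
The limit for $c_*$ follows from $c_*+\log c_*=1-\log(4\theta(1-\theta))$. Suppose that the upper limit for $c$ is less than one. After decreasing $\theta_0$, we have $\theta_0\le\frac12$ and $1+c(\theta)\le a\log(1/\theta)$ on $(0,\theta_0]$ for some $a\in(0,1)$. A criterion that attains $c$ also attains every larger function, so we may assume equality.

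For $0<\delta<\theta_0$, Theorem~\ref{thm:complete} gives a weight $g$ satisfying~\eqref{eq:W} on $[\delta,\theta_0]$. By Lemma~\ref{lem:necessary},
\begin{align*}
\log\Bigl(a\log\frac1\delta\Bigr)\ge\log\frac{g(\theta_0)}{g(\delta)}
&\ge\int_\delta^{\theta_0}\Bigl(\frac1{as\log(1/s)}-\frac1{1-s}\Bigr)ds\\
&\ge\frac1a\log\log\frac1\delta-\frac1a\log\log\frac1{\theta_0}-\log2 .
\end{align*}
Since $1/a>1$, this is false for small $\delta$.

\smallskip
\noindent\emph{Argument for Corollary~\ref{cor:qml}.}
We use the Jensen-gap estimate \cite[Lemma~44]{GM}: if $A,B\in V$ have their spectra in $[a,b]\subset(0,\infty)$ and $0<\nu<1$, then
\[
\frac{\|A-B\|^2}{2b^2}\le\frac{\log\det(\nu A+(1-\nu)B)-\nu\log\det A-(1-\nu)\log\det B}{\nu(1-\nu)}\le\frac{\|A-B\|^2}{2a^2}.
\]
On the grid, $\hS_{0:1}=\nu\hS_{0:\nu}+(1-\nu)\hS_{\nu:1}$. By (B), the regularized segment moments have their spectra in $[\varepsilon_n,\varepsilon_n+K]$. Let $\Psi_n$ be the square root of $2\varepsilon_n^2$ times the criterion of the corollary. Then
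\[
\frac{\varepsilon_n}{\varepsilon_n+K}\,\frac{\|D_n\|}{c_*}\le\Psi_n\le\frac{\|D_n\|}{c_*}\le2K .
\]
Hence $\Psi_n-\|D_n\|/c_*\to0$ uniformly, and Lemma~\ref{lem:consistency} applies. \qed

\subsubsection{Proof of Theorem~\ref{thm:weight}}

For $g_c$ we have $\sigma=\gamma$, so Lemma~\ref{lem:sufficient} applies. It gives the inequality in~\eqref{eq:W} for all outward pairs. If $H_c\le c$, it also gives it for all inward pairs, and then $g_c$ attains $c$. This is the sufficient condition in (ii).

Now suppose that some split criterion attains $c$. Theorem~\ref{thm:complete} gives a weight $g$ satisfying~\eqref{eq:W}. By time reversal and the symmetry of $c$, the weight $g(1-\nu)$ satisfies~\eqref{eq:W}, and hence so does $\sqrt{g(\nu)g(1-\nu)}$. We may thus assume that $g$ is symmetric. By~\eqref{eq:local}, the Lipschitz function $\log(g/g_c)$ is nondecreasing on $[\delta,\frac12]$. For every inward pair it follows that
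\[
\frac{g_c(\nu)}{g_c(\theta)}\le\frac{g(\nu)}{g(\theta)}\le\frac1{R_{c(\theta)}(\theta,\nu)} .
\]
So $g_c$ satisfies~\eqref{eq:W} and attains $c$, which proves (i). Applying~\eqref{eq:global} to $g_c$ gives $H_c\le c+1$. \qed

\subsubsection{Proof of Corollary~\ref{cor:apriori}}

For $c\equiv\rho$, the number $\gamma=1/(1+\rho)$ is constant. Up to a constant factor, $g_c$ equals $g(\nu):=\nu^\gamma(1-\nu)^{1-\gamma}$ for $\nu\le\frac12$. So Theorem~\ref{thm:weight}(i) gives (i). The function $g$ is maximal at $\nu=\gamma$, and
\[
g(\nu)^{\rho+1}=\nu(1-\nu)^\rho,\qquad g(\gamma)^{\rho+1}=\rho^{\rho+1}\kappa_\rho .
\]

\noindent\emph{Argument for \textup{(ii)}.}
By the last display, $H_c(\theta)\le\rho$ whenever $\theta(1-\theta)^\rho\ge\kappa_\rho$. This inequality holds at $\theta=\frac12$, and it holds at $\theta=\delta$ by assumption. By log-concavity it holds on $[\delta,\frac12]$, so Theorem~\ref{thm:weight}(ii) applies.

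\smallskip
\noindent\emph{Argument for \textup{(iii)}.}
Let $\rho\ge2$ be attained on $[\delta,1-\delta]$, where $\delta<\kappa_\rho$. Note that $(\rho+1)^3\kappa_\rho\le1/\rho$, and in particular $\delta<\gamma$. By the proof of Theorem~\ref{thm:weight}, the symmetric extension of $g$ satisfies~\eqref{eq:W}. For the pair $(\theta,\nu)=(\delta,\gamma)$ we have $\alpha=(\rho+1)\delta$ and $1-\beta\le\gamma$. The second bound in Lemma~\ref{lem:R}(i) gives
\[
g(\delta)\ge g(\gamma)\,\frac{1-(\rho+1)^2\kappa_\rho}{\rho+\gamma}>0.
\]
Raising this to the power $\rho+1$ and using Bernoulli's inequality, we obtain
\[
\delta\ge\kappa_\rho\Bigl(\frac{1-(\rho+1)^2\kappa_\rho}{1+\gamma/\rho}\Bigr)^{\rho+1}
\ge\kappa_\rho\bigl(1-(\rho+1)^3\kappa_\rho\bigr)e^{-1/\rho}
\ge\kappa_\rho\Bigl(1-\frac1\rho\Bigr)^2 .
\]
This proves (iii).

Since $\rho\kappa_\rho\to0$, parts (ii) and (iii) show that the infimum of the feasible $\delta$ is asymptotic to $\kappa_\rho\sim e^{-1}\rho^{-\rho-2}$. Feasibility is monotone in $\rho$ and in $\delta$, and $\log(1/\kappa_\rho)\sim\rho\log\rho$. Inverting this relation gives the last assertion. \qed

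\begin{thebibliography}{99}
\bibitem{Afriat} S.~N. Afriat. The construction of utility functions from expenditure data. \emph{Internat. Econom. Rev.} 8 (1967), 67--77.
\bibitem{Baek} Y. Baek. Estimation of a structural break point in linear regression models. arXiv:1811.03720.
\bibitem{Bai} J. Bai. Estimating multiple breaks one at a time. \emph{Econometric Theory} 13 (1997), 315--352.
\bibitem{BV} K. Bleakley and J.-P. Vert. The group fused Lasso for multiple change-point detection. arXiv:1106.4199.
\bibitem{BD} B.~E. Brodsky and B.~S. Darkhovsky. \emph{Nonparametric Methods in Change-Point Problems}. Kluwer, 1993.
\bibitem{CHK} C.-S.~J. Chu, K. Hornik, and C.-M. Kuan. MOSUM tests for parameter constancy. \emph{Biometrika} 82 (1995), 603--617.
\bibitem{CH} M. Cs\"org\H{o} and L. Horv\'ath. \emph{Limit Theorems in Change-Point Analysis}. Wiley, 1997.
\bibitem{Ferger} D. Ferger. Weighted least squares estimators for a change-point. \emph{Econ. Qual. Control} 20 (2005), 255--270.
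\bibitem{Fry} P. Fryzlewicz. Wild binary segmentation for multiple change-point detection. \emph{Ann. Statist.} 42 (2014), 2243--2281.
\bibitem{GM} H. Gurdogan and G. Menz. A sharp signal-to-noise threshold for quasi-maximum likelihood breakpoint estimation. arXiv:2609.12271.
\bibitem{Rock} R.~T. Rockafellar. Characterization of the subdifferentials of convex functions. \emph{Pacific J. Math.} 17 (1966), 497--510.
\bibitem{Schwaar} S. Schwaar. A data-driven change-point estimator. arXiv:2010.12449.
\bibitem{TK} T. Tayanagi and E. Kurozumi. Change-point estimators with the weighted objective function when estimating breaks one at a time. Discussion Paper 2023-04, Graduate School of Economics, Hitotsubashi University, 2023.
\bibitem{Tor} L. Torgovitski. Panel data segmentation under finite time horizon. \emph{J. Statist. Plann. Inference} (2015); arXiv:1501.00177.
\bibitem{Varian} H.~R. Varian. Non-parametric tests of consumer behaviour. \emph{Rev. Econom. Stud.} 50 (1983), 99--110.
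\end{thebibliography}

\end{document}
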